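\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Qk}{\mathcal{Q}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The critical exponent for super-resolution de-noising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study total variation de-noising of a discrete complex measure on the torus, given its noisy Fourier coefficients up to frequency $M$, when its atoms are at least $\Delta/M$ apart. We show that the method is stable in $L^r$ below a critical exponent and unstable above it, and that this exponent equals $\Delta+O(1)$. When $2\Delta$ is an integer, it equals $\Delta-O(1/\Delta)$. Consequently, Tikhonov regularization amplifies bounded noise in $L^\infty$ by a factor of about $M^{1/\Delta}$ in the worst case, and no choice of the regularization parameter avoids this. The loss also occurs under Gaussian noise with the usual parameter, where the method can miss a spike whose size is a power of $M$ times its threshold.
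\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview and Contributions}

Super-resolution asks for the fine structure of an object when only its low frequencies are observed. In the model of Cand\`es and Fernandez-Granda \cite{CFG14}, the object is a discrete measure whose atoms are at least $\Delta/M$ apart, and the data are its Fourier coefficients up to frequency $M$. When $\Delta\geq2$, total variation minimization recovers the measure from exact data.

For noisy data, Li \cite{Li17} proved an $L^\infty$ error estimate that covers both of the standard convex de-noising methods. Like the $L^1$ estimate in \cite{CFG13}, it bounds the error near one point by the noise on the whole torus. If the noise is spread evenly, this is $M$ times the noise within one resolution cell. One would like to know whether this factor is real, that is, whether a convex method can collect noise from the whole torus and concentrate it at one place.

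We show that the true factor is about $M^{1/\Delta}$. Our first contribution is a stability estimate from $L^r$ to $L^r$ for all $r$ up to almost $\Delta$. It uses only one property of the reconstruction, which holds for every data fidelity term and every parameter choice. Our second contribution is a nearly matching lower bound. It shows that neither standard method has an optimal $L^\infty$ error at any fixed separation constant, however large. For Tikhonov regularization, we prove this under Gaussian noise as well.

\subsection{Background}

Let $\T=\mathbb R/\mathbb Z$, and write $|\mu|$ for the variation and $\|\mu\|$ for the total variation of a complex measure $\mu$ on $\T$. Let $\Tr_M$ be the space of trigonometric polynomials with frequencies in $\Lambda_M=\{-M,\dots,M\}$, and set
\[
P_M\mu(x)=\sum_{|k|\leq M}\widehat\mu(k)e^{2\pi ikx},
\qquad
F_N(x)=\sum_{|k|\leq N}\Big(1-\frac{|k|}{N+1}\Big)e^{2\pi ikx}.
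\]
Let $\Sep(\Delta,M)$ be the set of discrete complex measures whose atoms are at mutual distance at least $\Delta/M$. The amplitudes are unrestricted.

We observe $P_M(\mu_0+\eta)$, where $\mu_0\in\Sep(\Delta,M)$ and $\eta$ is noise. The two standard methods are the constrained problem
\begin{equation}
\label{SRd}\tag{SR$_\delta$}
\min\|\mu\|\quad\text{subject to}\quad\|P_M(\mu-\mu_0-\eta)\|_{L^2}\leq\delta,
\end{equation}
with $\delta\geq0$, and Tikhonov regularization
\begin{equation}
\label{SRt}\tag{SR$_\tau$}
\min\ \tfrac12\|P_M(\mu-\mu_0-\eta)\|_{L^2}^2+\tau\|\mu\|,
\end{equation}
with $\tau>0$. The latter is also called the Beurling Lasso or atomic norm soft thresholding. By \emph{Gaussian noise of level $\sigma$} we mean that the real and imaginary parts of $\widehat\eta(k)$, $k\in\Lambda_M$, are independent $N(0,\sigma^2)$ variables.

The error is measured after smoothing by a kernel $K\in C^2(\T)$. Define
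\[
K^\sharp(x)=\max_{|u-x|\leq1/M}\big(|K(u)|+M^{-1}|K'(u)|+M^{-2}|K''(u)|\big).
\]
In this notation, the main result of \cite{Li17} says that if $\Delta\geq2$, $M\geq128$ and $\|P_M\eta\|_{L^2}\leq\epsilon=\delta=\tau$, then the solutions of both problems satisfy
\begin{equation}
\label{li}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\epsilon\|K^\sharp\|_{L^\infty}.
\end{equation}

\subsection{Results}

We say that $\mu$ is \emph{$\Lambda_M$-minimal} if $\|\mu\|\leq\|\mu'\|$ whenever $P_M\mu'=P_M\mu$. These are Beurling's minimal extrapolations \cite{BL20}. Every solution of Problem \eqref{SRd} or \eqref{SRt} is $\Lambda_M$-minimal, and this remains true if the $L^2$ norm is replaced by any other function of the residual. We write $r'$ for the exponent conjugate to $r$.

\begin{theorem}
\label{thm1}
There is an absolute constant $C_0$ with the following property. Let $\Delta>4$ and
\[
1<r<r_*(\Delta):=\max\Big(\frac\Delta4,\ \Delta-\frac{C_0}\Delta\Big).
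\]
There exist $C,M_0$, depending only on $\Delta$ and $r$, such that for all $M\geq M_0$, all $\mu_0\in\Sep(\Delta,M)$, all $\Lambda_M$-minimal $\mu$ and all $K\in C^2(\T)$,
\begin{equation}
\label{main}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\|K^\sharp\|_{L^{r'}}\|P_M(\mu-\mu_0)\|_{L^r}.
\end{equation}
In particular, for all $N\geq M$,
\begin{align}
\label{main2}
\|P_N(\mu-\mu_0)\|_{L^r}&\leq C(N/M)^{3-1/r}\|P_M(\mu-\mu_0)\|_{L^r},\\
\label{main3}
\|F_N*(\mu-\mu_0)\|_{L^\infty}&\leq C(N/M)^{3}M^{1/r}\|P_M(\mu-\mu_0)\|_{L^r}.
\end{align}
\end{theorem}

The next theorem bounds the error of Tikhonov regularization from both sides. For orientation, this method shrinks a single noiseless spike by $\tau/(2M+1)$, which contributes an error of order $\tau$ to $F_{2M}*(\mu-\mu_0)$.

\begin{theorem}
\label{thm2}
In the following, $c,C>0$ and $M_0$ depend only on $\Delta$ and on $r$ or $\gamma$, and $M\geq M_0$.
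\begin{enumerate}[(a)]
\item Let $\Delta>4$ and $2\leq r<r_*(\Delta)$. If $\mu_0\in\Sep(\Delta,M)$ has $J$ atoms and $\tau\geq C\|P_M\eta\|_{L^\infty}$, then every solution $\mu$ of Problem \eqref{SRt} satisfies
\[
\|F_N*(\mu-\mu_0)\|_{L^\infty}\leq C(N/M)^3\,\tau J^{1/r},\qquad N\geq M.
\]
\item Let $2\Delta\geq3$ be an integer and $0<\gamma<1/\Delta$. There is a real $\mu_1\in\Sep(\Delta,M)$ with the following property. Let $\tau>0$, let $\mu_0=\tau\mu_1$, and let $\eta$ be Gaussian noise of level $\sigma\geq0$. With probability at least $1-C\exp(-c\tau^2/(\sigma^2M))$, and surely if $\sigma=0$, every solution $\mu$ of Problem \eqref{SRt} satisfies
\begin{equation}
\label{low}
\|F_N*(\mu-\mu_0)\|_{L^q}\geq c\,\tau M^{\gamma-1/q},\qquad N\geq2M,\quad1\leq q\leq\infty.
\end{equation}
On the same event, an atom $s$ of $\mu_0$ is lost, in the sense that
\[
|\mu_0(\{s\})|\geq c\,\tau M^{\gamma-1}
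\quad\text{and}\quad
|\mu|\big([s-c/M,s+c/M]\big)\leq\tfrac1{100}|\mu_0(\{s\})|.
\]
\end{enumerate}
\end{theorem}

For bounded noise, the lower bound holds for both methods and all parameters.

\begin{theorem}
\label{thm3}
Let $2\Delta\geq3$ be an integer and $0<\gamma<1/\Delta$. There exist $c>0$ and $M_0$ such that for all $M\geq M_0$, $\epsilon\geq0$ and $\tau>0$, one can find a real $\mu_0\in\Sep(\Delta,M)$ and $\eta$ with $\|P_M\eta\|_{L^\infty}\leq\epsilon$ for which every solution $\mu$ of Problem \eqref{SRt} satisfies
\[
\|F_N*(\mu-\mu_0)\|_{L^q}\geq c(\epsilon+\tau)M^{\gamma-1/q},\qquad N\geq2M,\quad1\leq q\leq\infty.
\]
The same holds for Problem \eqref{SRd}, with any $\delta\geq0$ in place of $\tau$.
\end{theorem}

\begin{remark}
Let $r_c(\Delta)$ be the supremum of those $r$ for which \eqref{main2} holds with $N=2M$, uniformly in $\mu$, $\mu_0$ and large $M$. Theorem \ref{thm1}, and Theorem \ref{thm3} with $\delta=0$, give
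\begin{equation}
\label{crit}
\Delta-\frac{C_0}{\Delta}\ \leq\ r_c(\Delta)\ \leq\ \frac{\lceil2\Delta\rceil}{2},\qquad\Delta>4.
\end{equation}
We record three further consequences.
\begin{enumerate}[(a)]
\item Suppose $\|P_M\eta\|_{L^\infty}\leq\epsilon=\tau$, so that the solutions of \eqref{SRt} obey $\|P_M(\mu-\mu_0)\|_{L^\infty}\leq2\epsilon$. Estimate \eqref{li} bounds $\|F_{2M}*(\mu-\mu_0)\|_{L^\infty}$ by $C\epsilon M$. When $2\Delta$ is a large integer, the true worst case lies between
\[
\epsilon M^{1/\Delta-o(1)}\quad\text{and}\quad\epsilon M^{1/\Delta+O(\Delta^{-3})+o(1)}\qquad(M\to\infty).
\]
\item The loss comes from the convex methods, and not from a lack of information. For $\Delta\geq5$, any member of $\Sep(\Delta,M)$ that fits the data to within $\epsilon$ in $L^\infty$ has error $O(\epsilon)$, by Proposition \ref{bench}.
\item Under Gaussian noise, the usual parameter is a multiple of $\sigma\sqrt{M\log M}$ \cite{BTR13,TBR15}. With this choice, a spike of amplitude at least $c\sigma M^{\gamma-1/2}$ can be lost with probability tending to one. At $\Delta=3/2$ we may take $\gamma>1/2$, so the lost amplitude tends to infinity with the number of samples. Yet recovery from exact data succeeds at this separation \cite[Theorem 2.2]{FG16}.
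\end{enumerate}
\end{remark}

\begin{remark}
We have not computed $C_0$, and we do not know the exact value of $r_c(\Delta)$ within the range \eqref{crit}. Theorem \ref{thm1} gives nothing for $\Delta\leq4$. Theorem \ref{thm2}(b) is informative only when $\tau$ exceeds a large multiple of $\sigma\sqrt M$.
\end{remark}

\subsection{Related work}

The closest results are the following.
\begin{enumerate}[(a)]
\item The estimates of \cite{CFG13,Li17} correspond to the endpoint $r=1$ and hold for $\Delta\geq2$. They rest on a global comparison of $\|\mu\|$ with $\|\mu_0\|$. We keep their interpolation step, and replace the comparison by a family of local identities.
\item For $\|P_M\eta\|_{L^2}\leq\epsilon$, the amplitude errors in \cite{FG13,Li17} are $O(\epsilon)$; see also \cite{ADG15}. Fannjiang, Li and Liao \cite{FLL} point out that the optimal order is $\epsilon/\sqrt M$, and attain it with a subspace method when the noise is small. Taking $r=2$ and a bump $K$ of width $1/M$ in \eqref{main} gives this order for Problem \eqref{SRd} with $\delta=\epsilon$ and $\Delta>8$, at every noise level.
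\item Tang, Bhaskar and Recht \cite{TBR15} proved that \eqref{SRt} is nearly minimax for estimating $P_M\mu_0$ in $L^2$. Their bound for the error in one amplitude is $CJ\tau/M$. Our argument replaces $J$ by $J^{1/r}$, and Theorem \ref{thm2}(b) shows that no exponent below $1/\Delta$ is possible when $2\Delta$ is an integer.
\item Duval and Peyr\'e \cite{DP15} obtain support recovery for a fixed measure and small noise, under a non-degeneracy condition. Q.~Li and Tang \cite{LT20} obtain errors independent of $J$ for a weighted fidelity term, when all amplitudes are well above the noise and the dynamic range is controlled. Our examples for \eqref{SRt} use the unweighted fidelity and contain many atoms below the threshold, so there is no conflict.
\end{enumerate}

Several classical ideas appear in the proofs. Proposition \ref{ident} is an identity of Rellich--Pohozaev type. Proposition \ref{riesz} uses the product representation of Herglotz functions and the subharmonic function method of Pichorides \cite{P72}. The existence of a finite critical exponent resembles Meyers' theorem for elliptic equations \cite{M63}.

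\section{Proofs}

\subsection{Notation}

We write $\nu=\mu-\mu_0$ and $\xi=P_M\eta$. The notation $A\lesssim B$ means $A\leq CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $\Delta$ and on $r$ or $\gamma$. We assume that $M$ is large in terms of these parameters, and in particular that $M\geq64\Delta$.

Let $|x|$ be the distance from $x$ to $0$ in $\T$. For a finite set $X\subseteq\T$, put
\[
\br x=1+M|x|,\qquad\Theta(x)=M\br x^{-2},\qquad d_X(x)=\min\big(1,M\dist(x,X)\big).
\]
The Poisson kernel and its conjugate are given by $\cot\pi(x+iy)=\Qk_y(x)-i\Pk_y(x)$, that is,
\[
\Pk_y(x)=\frac{\sinh2\pi y}{\cosh2\pi y-\cos2\pi x},\qquad
\Qk_y(x)=\frac{\sin2\pi x}{\cosh2\pi y-\cos2\pi x}.
\]
For $0<y\leq1$, we have $\Pk_y(x)\asymp y/(|x|+y)^2$ and $|\Qk_y(x)|\lesssim1/(|x|+y)$.

Let $w_m(x)=\big(\frac{\sin\pi mx}{m\sin\pi x}\big)^4$ and $w=w_{\lceil M/16\rceil}$. Then $w$ has degree at most $M/8$, $w(0)=1$, and, with absolute constants,
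\begin{equation}
\label{window}
0\leq w\leq1-c\,d_{\{0\}}^2,\qquad|w^{(i)}(x)|\lesssim M^i\br x^{-4},\quad i=0,1,2.
\end{equation}

We use freely the inequalities of Bernstein and M.~Riesz \cite{Z}. If $f\in\Tr_N$ and $\T$ is cut into $N$ equal arcs $I$, Bernstein's inequality gives $\sum_I\sup_I|f|^q\lesssim N\|f\|_{L^q}^q$. Applying this to $K$, $K'$ and $K''$, we obtain
\begin{equation}
\label{sharp}
\|K^\sharp\|_{L^q}\lesssim(N/M)^{2+1/q}\|K\|_{L^q},\qquad K\in\Tr_N,\quad N\geq M,\quad 1\leq q<\infty.
\end{equation}

\subsection{Preliminary results}

We start with two known facts. A \emph{certificate} for $\mu$ is a $p\in\Tr_M$ with $|p|\leq1$ and $d\mu=p\,d|\mu|$. On the support of $\mu$, it satisfies $|p|=1$ and hence $\Re(\overline{p'}p)=0$. The first fact is standard duality; see \cite{BL20,BTR13,DP15}.

\begin{proposition}
\label{dual}
A measure is $\Lambda_M$-minimal if and only if it has a certificate. It solves Problem \eqref{SRt} if and only if $p=\tau^{-1}P_M(\mu_0+\eta-\mu)$ is a certificate for it. In that case, $p$ is the $L^2$ projection of $\tau^{-1}P_M(\mu_0+\eta)$ onto the convex set $\{f\in\Tr_M:|f|\leq1\}$.
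\end{proposition}

The second is \cite[Lemma 2.4]{CFG13}. The polynomial in that lemma, constructed in \cite[Section 2]{CFG14}, depends linearly on the prescribed unimodular values and has zero derivative at the nodes. Maximizing over those values gives the following form.

\begin{proposition}
\label{cfg}
Let $n\geq128$ and let $X\subseteq\T$ be $2/n$-separated. There are real $u_a\in\Tr_n$, $a\in X$, such that $u_a(a)=1$, $u_a=0$ on $X\setminus\{a\}$, $u_a'=0$ on $X$, and
\[
\sum_{a\in X}|u_a(x)|\leq1-c\min\big(1,n\dist(x,X)\big)^2,
\]
where $c>0$ is absolute.
\end{proposition}

From here through Proposition \ref{riesz}, $\Delta>4$ and $S$ is a $\Delta/M$-separated set that contains the support of $\mu_0$. Let $u_s$, $s\in S$, be the polynomials above with $n=\lceil2M/\Delta\rceil$, and define
\[
A_s(x)=u_s(x)w(x-s),\qquad D=\Theta*(d_S^2\,|\mu|).
\]
The function $D$ is the local density of the mass that $\mu$ places away from $S$. The next proposition localizes the interpolation argument of \cite{Li17} and reduces Theorem \ref{thm1} to an estimate for $D$.

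\begin{proposition}
\label{herm}
For each $K\in C^2(\T)$ there is $IK\in\Tr_M$ such that, with absolute constants,
\begin{gather*}
|IK(x)|\lesssim\sum_{s\in S}\big(|K(s)|+M^{-1}|K'(s)|\big)\br{x-s}^{-4}\lesssim(\Theta*K^\sharp)(x),\\
\Big|\int K\,d\nu-\int IK\cdot P_M\nu\,dx\Big|\lesssim\int K^\sharp D\,dx.
\end{gather*}
\end{proposition}

\begin{proof}
With $m=\lceil M/16\rceil$, set
\[
IK(x)=\sum_{s\in S}\Big(K(s)+K'(s)\frac{\sin2\pi m(x-s)}{2\pi m}\Big)A_s(x).
\]
Its degree is at most $n+3m\leq M$. By \eqref{window} and Bernstein's inequality, the first estimate holds for $M^{-i}(IK)^{(i)}$, $i=0,1,2$. We also have $M^{-i}|K^{(i)}|\lesssim\Theta*K^\sharp$, and $\Theta*K^\sharp$ varies by a bounded factor on arcs of length $1/M$. Since $K-IK$ and its derivative vanish on $S$, Taylor's formula gives $|K-IK|\lesssim d_S^2\,(\Theta*K^\sharp)$. Integrate this against $|\nu|$, which equals $|\mu|$ off $S$.
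\end{proof}

If $\mu$ is itself separated, then $D$ is easy to control, even in $L^\infty$.

\begin{proposition}
\label{bench}
If $\Delta\geq5$ and $\mu,\mu_0\in\Sep(\Delta,M)$, then $\|F_{2M}*\nu\|_{L^\infty}\lesssim\|P_M\nu\|_{L^\infty}$.
\end{proposition}

\begin{proof}
Let $t$ be an atom of $\mu$, and define $\widetilde A_t$ in the same way as $A_s$, using the support of $\mu$. The polynomial $(1-\sum_su_s)\widetilde A_t$ has degree at most $2n+M/8\leq M$ and $L^1$ norm $O(1/M)$. It vanishes on $S$ and at the other atoms of $\mu$. Integrating it against $\nu$ gives $d_S(t)^2|\mu(\{t\})|\lesssim M^{-1}\|P_M\nu\|_{L^\infty}$. Hence $\|D\|_{L^\infty}\lesssim\|P_M\nu\|_{L^\infty}$. Apply Proposition \ref{herm} and \eqref{sharp} with $q=1$.
\end{proof}

We call a point $t\notin S$ \emph{admissible} if for every function $v$ on $S\cup\{t\}$ with $|v|\leq1$, there is $\ell\in\Tr_M$ with
\[
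|\ell|\leq1\ \text{on }\T,\qquad\ell=v\ \text{on }S\cup\{t\},\qquad\ell'(t)=0.
\]
By Proposition \ref{cfg}, $t$ is admissible if $\dist(t,S)\geq2/M$. Our range of exponents depends on how close to $S$ an admissible point can be. The following proposition almost reaches $1/(2M)$, the distance between consecutive extrema of $\cos2\pi Mx$.

\begin{proposition}
\label{pair}
There is an absolute constant $C_0$ such that if $\Delta^2>C_0$, then on each side of each $s\in S$ there is an admissible point $t$ with
\[
\frac14\leq M|t-s|\leq\frac1{2(1-C_0\Delta^{-2})}.
\]
\end{proposition}

\begin{proof}
All constants in this proof are absolute, and we may assume that $\Delta$ is large. We construct a non-negative partition of unity in $\Tr_M$. Let $S'=S\setminus\{s\}$ and $1/4\leq M|t-s|\leq1$. For $a\in S'$, define
\[
v_a(x)=\frac{w(x-a)-w(t-a)}{1-w(t-a)},\qquad\omega_a(x)=u_a(x)^2v_a(x)^2w(x-a),
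\]
and let $h=1-\sum_{a\in S'}\omega_a$. These polynomials have degree at most $2n+3M/8\leq M$. Since $w(t-a)\leq1/2$, we have $|v_a|\leq1$. Also $\omega_a(a)=1$ and $h(s)=h(t)=1$. By Bernstein's inequality, $|u_a|\lesssim d_{S\setminus\{a\}}$ and $|v_a|\lesssim d_{\{t\}}$.

If $a$ is the point of $S'$ nearest to $x$, then $\omega_a(x)\leq1-c\,d_{S'}(x)^2$, while the other terms sum to $O(\Delta^{-4}d_{S'}(x)^2)$. Thus $d_{S'}^2\lesssim h\leq1$, and so $|\log h|\lesssim(1-h)\log(e/d_{S'})$. It follows that
\begin{equation}
\label{logh}
\frac{|\log h(x)|}{|\sin\pi(t-x)\sin\pi(s-x)|}
\lesssim M^2\br{x-s}^{-2}\log\frac e{d_{S'}(x)}\sum_{a\in S'}\br{x-a}^{-4}.
\end{equation}
The logarithm on the right has bounded mean on every arc of length $1/M$. Therefore the integral of the right side is $\lesssim M\sum_{a\in S'}\br{a-s}^{-2}\lesssim M\Delta^{-2}$.

By the Fej\'er--Riesz theorem, $h=|b|^2$, where $b$ is a polynomial in $e^{2\pi ix}$ of degree at most $M$ with no zeros in the open unit disc. Up to a constant, the argument of $b^2$ is the conjugate function of $\log h$. Hence $b(t)^2=e^{i\vartheta(t)}b(s)^2$, where
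\[
\vartheta(t)=\sin\pi(s-t)\int_\T\frac{\log h(x)}{\sin\pi(t-x)\sin\pi(s-x)}\,dx=O\big(M|t-s|\Delta^{-2}\big).
\]
The majorant in \eqref{logh} does not depend on $t$, so $\vartheta$ is continuous. By the intermediate value theorem, on each side of $s$ there is a $t$ in the stated range with $|2\pi M(t-s)-\vartheta(t)|=\pi$. For this $t$, let
\[
T(x)=\Re\big(e^{2\pi iM(x-s)}\,\overline{b(x)^2}\,b(s)^2\big).
\]
Then $T\in\Tr_M$, $|T|\leq h$, $T(s)=1$ and $T(t)=-1$. The polynomials $(h+T)/2$, $(h-T)/2$ and $\omega_a$ are non-negative, sum to one, and equal one at $s$, $t$ and $a$, respectively. Each has an extremum at $t$. So we may take
\[
\ell=v(s)\frac{h+T}2+v(t)\frac{h-T}2+\sum_{a\in S'}v(a)\omega_a.\qedhere
\]
\end{proof}

We now use minimality. Let $p$ be a certificate for $\mu$, and define
\begin{align*}
G(z)&=\frac1M\sum_{s\in S}\Re\big(\overline{p'(s)}\,\mu_0(\{s\})\big)\cot\pi(z-s),\\
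g&=\frac1M\big|\Qk_{1/M}*(\overline{p'}\,P_M\nu)\big|+C\,\Theta*|P_M\nu|,\qquad g_*(t)=\min_{|x-t|\leq1/M}g(x),
\end{align*}
where $C$ is a large absolute constant. Since $|p'|\leq2\pi M$, the M.~Riesz inequality gives
\begin{equation}
\label{gbound}
\|g\|_{L^r}\lesssim\|P_M\nu\|_{L^r},\qquad1<r<\infty.
\end{equation}
The following proposition shows that $G$ is almost non-negative at admissible points, and that it dominates $D$.

\begin{proposition}
\label{ident}
If $t$ is admissible, then $G(t)+g_*(t)\geq0$. If $\dist(t,S)\geq2/M$, then $G(t)+g_*(t)\gtrsim D(t)$.
\end{proposition}

\begin{proof}
Take $\ell$ as in the definition of admissibility, with $v=p$, and let
\[
f(x)=\frac{\pi(p(x)-\ell(x))}{\sin^2\pi(x-t)}-p'(x)\cot\pi(x-t).
\]
The function $f(x)\sin^2\pi(x-t)$ belongs to $\Tr_{M+1}$ and has a double zero at $t$. Hence $f\in\Tr_M$, and a Taylor expansion gives $f(t)=-(p''(t)+\ell''(t))/(2\pi)$. Since $p=\ell$ on $S$, we have $\Re\int\overline f\,d\mu_0=MG(t)$. Therefore
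\begin{equation}
\label{poho}
\int\Re(\overline fp)\,d|\mu|=MG(t)+\Re\int\overline f\,P_M\nu\,dx.
\end{equation}

Let $|x_0-t|\leq1/M$. Then
\[
|f(x)-p'(x)\Qk_{1/M}(x_0-x)|\lesssim M\Theta(x_0-x).
\]
For $|x-t|\geq1/M$, this follows from $|\cot\pi(t-x)-\Qk_{1/M}(x_0-x)|\lesssim M^{-1}|x-t|^{-2}$. For the remaining $x$, both terms are $O(M^2)$ by Taylor's formula and Bernstein's inequality. Thus the last term in \eqref{poho} is at most $Mg_*(t)$.

At a point $x\neq t$ of the support of $\mu$, we have $\Re(\overline{p'}p)=0$, so
\begin{equation}
\label{pos}
\Re(\overline fp)(x)=\frac{\pi(1-\Re(\overline\ell p)(x))}{\sin^2\pi(x-t)}\geq\frac{\pi(1-|\ell(x)|)}{\sin^2\pi(x-t)}\geq0.
\end{equation}
If $t$ lies in the support, then $\Re(\overline{p(t)}p)$ and $\Re(\overline{p(t)}\ell)$ both have a maximum at $t$, so $\Re(\overline fp)(t)\geq0$. This proves the first claim.

If $\dist(t,S)\geq2/M$, Proposition \ref{cfg} provides $\ell$ with $|\ell|\leq1-c\,d_{S\cup\{t\}}^2$. Then \eqref{pos} gives $\Re(\overline fp)(x)\gtrsim Md_S(x)^2\Theta(t-x)$. If $t$ lies in the support, this also holds at $x=t$, because $-\Re(\overline{p(t)}\ell''(t))\geq2cM^2$. So the left side of \eqref{poho} is $\gtrsim MD(t)$.
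\end{proof}

We have a lower bound for $G$ and need an upper bound. The following one-sided version of the M.~Riesz inequality converts one into the other. This is where the restriction on $r$ enters.

\begin{proposition}
\label{riesz}
Suppose that the gaps between consecutive points of $S=\{s_j\}$ are at most $2\Delta/M$. Let $1/4\leq\lambda\leq2$ and $1<r<\Delta/(2\lambda)$. Suppose that $G+g_*\geq0$ at the points $t_j=s_j+2/M$, and at points $z_j^\pm$ with $1/4\leq\pm M(z_j^\pm-s_j)\leq\lambda$. Then, for large $M$,
\[
\frac1M\sum_j\big(G(t_j)+g_*(t_j)\big)^r\lesssim\|g\|_{L^r}^r.
\]
Here the constants may also depend on $\lambda$.
\end{proposition}

\begin{proof}
Let $(z_j)$ be one of the families $(z_j^+)$, $(z_j^-)$, $(t_j)$. Let $\varsigma=\pm1$ be the sign of $z_j-s_j$, and let $Y$ be the union of the short arcs joining $s_j$ to $z_j$. Define
\[
R_j(z)=\frac{\sin\pi(z-s_j)}{\sin\pi(z-z_j)},\qquad R=\prod_jR_j.
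\]
In the upper half-plane, $\log R(z)=\varsigma\pi\int_Y\cot\pi(z-u)\,du$. Hence
\[
\arg R(x+iv)=-\varsigma\pi(\Pk_v*1_Y)(x).
\]

Choose $\phi_0\in(\pi\lambda/\Delta,\pi/(2r))$ and $\phi_1\in(2\pi/\Delta,\pi/2)$. For the first two families, every arc $I$ satisfies $|I\cap Y|\leq\lambda|I|/\Delta+2\lambda/M$. Since $\Pk_v$ is symmetric and decreasing with integral one,
\[
\Pk_v*1_Y\leq\frac\lambda\Delta+\frac{2\lambda}M\coth\pi v.
\]
For the third family, the same holds with $2$ in place of $\lambda$. We can therefore fix $y=A/M$, with $A$ a large constant, so that for $v\geq y/2$ the function $\pi\Pk_v*1_Y$ is less than $\phi_1$ for all three families and less than $\phi_0$ for the first two. Put $\phi=\pi\Pk_y*1_Y$. The bound on the gaps gives $\phi\geq c_1>0$.

The function $R^{\pi/\phi_1}$ maps the half-plane $\Im z>y/2$ into the upper or the lower half-plane. By the Schwarz--Pick lemma,
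\begin{equation}
\label{growth}
|R(x'+iy)|\lesssim\br{x-x'}^\beta|R(x+iy)|,\qquad\beta=2\phi_1/\pi<1.
\end{equation}

The zeros of $R$ cancel the poles of $G$. The product $GR$ is periodic, real on the real axis, and bounded as $\Im z\to\pm\infty$. So, for some real constant $B$,
\[
G(z)R(z)=B+\varsigma\sum_j\kappa_jG(z_j)\cot\pi(z-z_j),\qquad
\kappa_j=|\sin\pi(z_j-s_j)|\prod_{l\neq j}R_l(z_j)>0.
\]
On the segment from $z_j$ to $z_j+iy$, we have $|R_l'/R_l|\lesssim M^{-1}|s_l-s_j|^{-2}$ for $l\neq j$, and these bounds sum to $O(M)$. Also $|R_j(z_j+iy)|\asymp1$. Hence $\kappa_j\asymp M^{-1}|R(z_j+iy)|$. Taking imaginary parts at $z=x+iy$ and dividing by $|R|$, we obtain
\begin{equation}
\label{rep}
\varsigma\Im\big(e^{-i\varsigma\phi(x)}G(x+iy)\big)=-\sum_jk_j(x)G(z_j),\qquad
k_j(x)=\frac{\kappa_j\Pk_y(x-z_j)}{|R(x+iy)|}.
\end{equation}
By \eqref{growth}, $0<k_j(x)\lesssim\br{x-z_j}^{\beta-2}$, and $k_j(x)\gtrsim1$ when $|x-z_j|\leq1/M$. For all three families, it follows that
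\[
\sum_jk_j(x)g_*(z_j)\leq E(x):=CM\int_\T\br{x-u}^{\beta-2}g(u)\,du.
\]
Since $\beta<1$, we have $\|E\|_{L^r}\lesssim\|g\|_{L^r}$.

By hypothesis, the right side of \eqref{rep} is at most $E(x)$. Write $\phi_\pm$ for the function $\phi$ of the family $(z_j^\pm)$. Then $\zeta=G(x+iy)+E(x)/\sin c_1$ satisfies
\[
\Im(e^{-i\phi_+(x)}\zeta)\leq0\leq\Im(e^{i\phi_-(x)}\zeta).
\]
This places $\zeta$ in the closed sector $\Sigma=\{|\arg\zeta|\leq\phi_0\}$. Thus $\dist(G(x+iy),\Sigma)\lesssim E(x)$.

Consider $\Psi(\zeta)=-|\zeta|^r\cos\min(r|\arg\zeta|,\pi)$. This function is $C^1$, is harmonic for $|\arg\zeta|<\pi/r$, and equals $|\zeta|^r$ elsewhere, so it is subharmonic. It is non-negative on the imaginary axis. It is negative on $\Sigma\setminus\{0\}$, because $r\phi_0<\pi/2$. By homogeneity and compactness,
\[
\Psi(\zeta)\leq-c|\zeta|^r+C\dist(\zeta,\Sigma)^r.
\]
Now $G(x+iy)$ extends holomorphically, as a function of $e^{2\pi ix}$, to the closed unit disc, and its value at the center is purely imaginary. Hence $\int\Psi(G(x+iy))\,dx\geq0$, which gives $\|G(\cdot+iy)\|_{L^r}\lesssim\|E\|_{L^r}$.

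Finally, \eqref{rep} for the third family gives
\[
\sum_jk_j(x)\big(G(t_j)+g_*(t_j)\big)\leq|G(x+iy)|+E(x).
\]
All terms on the left are non-negative. Keep the $j$-th term on the arc $|x-t_j|\leq1/M$, raise to the power $r$, and integrate.
\end{proof}

The last two preliminary results concern the lower bounds. Here $L=2\Delta\geq3$ is an integer and $0<\gamma<1/\Delta$. Write $\cos_M(x)=\cos2\pi Mx$ and $\sin_M(x)=\sin2\pi Mx$, and put
\[
\theta=\frac{1-\gamma\Delta}2,\qquad J_0=\Big\lfloor\frac M{2L}\Big\rfloor,\qquad
s_j=\frac{jL+\theta}{2M},\qquad x_k=\frac k{2M},
\]
for $1\leq j\leq J_0$ and $-M<k\leq M$. Let $\chi_t(x)=\cot\pi(t-x)+\cot\pi(t+x)$. For non-negative weights $a=(a_j)$, define
\[
\mu[a]=\sum_j\frac{a_j}{\sin_M(s_j)}(\delta_{s_j}+\delta_{-s_j})\in\Sep(\Delta,M),\qquad H_k[a]=\sum_ja_j\chi_{s_j}(x_k).
\]
For $f\in\Tr_M$, the function $f/\sin_M$ equals a constant plus $\frac1{2M}\sum_k(-1)^kf(x_k)\cot\pi(x-x_k)$, by partial fractions. Evaluating at $\pm s_j$ gives
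\begin{equation}
\label{comb}
\int f\,d\mu[a]=\frac1{2M}\sum_k(-1)^kH_k[a]f(x_k),\qquad f\in\Tr_M.
\end{equation}
Thus $\mu[a]$ has the same data as a measure on the grid $\{x_k\}$. We choose the weights so that this measure alternates in sign near the origin and is large there.

\begin{proposition}
\label{weights}
There are non-negative weights $a',a''$ with $\sum_j(a_j'+a_j'')\lesssim1$ and $a_1''\asymp M^{\gamma-1}$, such that $H'=H[a']$ and $H''=H[a'']$ satisfy
\[
H_k'=\frac2L\log\frac M{|k|+1}+O(1),\qquad1+H_k''>0,\qquad2+H_k''\asymp\Big(\frac M{|k|+1}\Big)^\gamma.
\]
\end{proposition}

\begin{proof}
By symmetry, assume $0\leq k\leq M$. For $0\leq l\leq J_0$ and $\theta\leq u\leq1-\theta$, comparison with harmonic sums gives
\begin{equation}
\label{harm}
\begin{split}
\frac\pi{2M}\sum_{j=1}^l\chi_{(jL+u)/(2M)}(x_k)
&=\sum_{j=1}^l\Big(\frac1{jL+u-k}+\frac1{jL+u+k}\Big)+O(1)\\
&=\frac1L\log\frac{(|lL-k|+1)(lL+k+1)}{(k+1)^2}+O(1).
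\end{split}
\end{equation}
Take $a_j'=\frac\pi{2M}(1-j/J_0)$. Then $H_k'$ is the mean of \eqref{harm} over $0\leq l<J_0$, with $u=\theta$. The mean of $\log(|lL\pm k|+1)$ is $\log M+O(1)$, which proves the claim about $H'$.

Next, let $z_j=(jL+1-\theta)/(2M)$ and
\[
\Pi(x)=\prod_{j=1}^{J_0}\frac{\sin\pi(z_j-x)\sin\pi(z_j+x)}{\sin\pi(s_j-x)\sin\pi(s_j+x)}.
\]
This function is even and periodic, and tends to $1$ as $\Im x\to\pm\infty$. So $\Pi=1+\sum_ja_j''\chi_{s_j}$ for some coefficients $a_j''$, and $1+H_k''=\Pi(x_k)$. No grid point lies in $\pm[s_j,z_j]$, so $\Pi(x_k)>0$. Moreover, $\log\Pi(x_k)$ is the integral of \eqref{harm} over $\theta\leq u\leq1-\theta$, with $l=J_0$. Since $(1-2\theta)/L=\gamma/2$,
\[
\Pi(x_k)\asymp\Big(\frac{M(|J_0L-k|+1)}{(k+1)^2}\Big)^{\gamma/2}.
\]
This is comparable to $(M/(k+1))^\gamma$ for $k\leq M/4$ and bounded for $k>M/4$, which proves the claims about $H''$.

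Finally, $a_j''=\sin\pi(z_j-s_j)\,\Pi_j(s_j)$, where $\Pi_j(x)=\Pi(x)\sin\pi(s_j-x)/\sin\pi(z_j-x)$. On $[x_{jL},s_j]$, the function $\Pi_j$ is positive and its logarithmic derivative is $O\big(M\sum_l(1+|l-j|)^{-2}\big)=O(M)$. Hence $a_j''\asymp\Pi(x_{jL})/M$. Since $\gamma<1$, the remaining claims follow.
\end{proof}

The following proposition shows that a measure concentrated near the grid is far from $\mu[a]$.

\begin{proposition}
\label{test}
For all non-negative weights $a$, all measures $\mu$, all $N\geq2M$ and $1\leq q\leq\infty$,
\[
M^{1/q}\|F_N*(\mu-\mu[a])\|_{L^q}\geq cMa_1-C\int\Theta\,|{\sin_M}|\,d|\mu|.
\]
\end{proposition}

\begin{proof}
Let $\varphi(x)=M^2\sin(2\pi x)\,w_m(x)\sin_M(x)$ with $m=\lceil M/(16L)\rceil$. Its degree is at most $3M/2$, and $|\varphi|\lesssim\Theta|{\sin_M}|$. Also
\[
\int\varphi\,d\mu[a]=2M^2\sum_ja_j\sin(2\pi s_j)w_m(s_j)\gtrsim Ma_1.
\]
By the Bernstein--Szeg\H{o} inequality for the conjugate derivative \cite[Chapter X]{Z}, the multiplier $|k|/(N+1)$ has norm at most $3/4$ in $L^{q'}$ on polynomials of this degree. A Neumann series therefore gives $\varphi=F_N*\widetilde\varphi$ with $\|\widetilde\varphi\|_{L^{q'}}\leq4\|\varphi\|_{L^{q'}}\lesssim M^{1/q}$. Apply H\"older's inequality to $\int\varphi\,d(\mu[a]-\mu)$.
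\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $S=\{s_j\}$ be a maximal $\Delta/M$-separated set containing the support of $\mu_0$. Its gaps are at most $2\Delta/M$. Put $\lambda=\Delta/(2r_*(\Delta))\in(1/2,2]$, so that $r<\Delta/(2\lambda)$.

On each side of each $s_j$, there is an admissible point at distance between $1/(4M)$ and $\lambda/M$. This follows from Proposition \ref{cfg} if $\lambda=2$, and from Proposition \ref{pair} otherwise. By Proposition \ref{ident}, the hypotheses of Proposition \ref{riesz} hold. The function $D$ varies by a bounded factor on arcs of length $2\Delta/M$. Using \eqref{gbound}, we conclude that
\[
\|D\|_{L^r}^r\lesssim\frac1M\sum_jD(t_j)^r\lesssim\frac1M\sum_j\big(G(t_j)+g_*(t_j)\big)^r\lesssim\|P_M\nu\|_{L^r}^r.
\]
Proposition \ref{herm} and H\"older's inequality now give $|\int K\,d\nu|\lesssim\|K^\sharp\|_{L^{r'}}\|P_M\nu\|_{L^r}$. Applying this to $K(x_0-\cdot)$ proves \eqref{main}.

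Estimate \eqref{main2} follows by duality from \eqref{sharp} and the uniform boundedness of $P_N$ on $L^{r'}$. Estimate \eqref{main3} follows from \eqref{sharp} and $\|F_N\|_{L^{r'}}\lesssim N^{1/r}$. \qed

\subsection{Proof of Theorem \ref{thm2}}

(a) We first bound $P_M\nu$ in $L^2$, following the argument of \cite{TBR15}. Let $S$ be the support of $\mu_0$ and $p_0=\sum_s\operatorname{sgn}(\mu_0(\{s\}))A_s$. Then $|p_0|\leq1-c\,d_S^2$ and $\|p_0\|_{L^2}\lesssim\sqrt{J/M}$. By Proposition \ref{dual}, $P_M\nu=\xi-\tau p$ for a certificate $p$ of $\mu$, and
\[
\Re\int\overline p\,d\nu\geq\|\mu\|-\|\mu_0\|\geq\Re\int\overline{p_0}\,d\nu+c\int d_S^2\,d|\mu|.
\]
Applying Proposition \ref{herm} to $K=\overline\xi$, we obtain
\begin{align*}
\|P_M\nu\|_{L^2}^2&=\Re\int\overline{(\xi-\tau p)}\,d\nu\\
&\leq C\tau\sqrt{J/M}\,\|P_M\nu\|_{L^2}+\big(C\|\xi\|_{L^\infty}-c\tau\big)\int d_S^2\,d|\mu|.
\end{align*}
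The last term is non-positive by the assumption on $\tau$, so $\|P_M\nu\|_{L^2}\lesssim\tau\sqrt{J/M}$. Since $\|P_M\nu\|_{L^\infty}\lesssim\tau$, we get $\|P_M\nu\|_{L^r}\lesssim\tau(J/M)^{1/r}$. Insert this into \eqref{main3}.

\medskip
(b) By scaling, assume $\tau=1$. We take $\mu_0=\mu_1=\mu[\epsilon_1a'+\epsilon_2a'']$ and write $H=\epsilon_1H'+\epsilon_2H''$. The atoms coming from $a'$ are below the threshold, but their tails add up and force $\mu$ to resemble an alternating measure on the grid near the origin. We show by induction on the scale that this persists down to scale $1/M$, where the atoms coming from $a''$ are very large.

Five constants are chosen in the order $\rho,\epsilon_1,n_0,\epsilon_2,\iota$. The integer $n_0$ is large and the others are small, each in terms of $\Delta$, $\gamma$ and the preceding ones. Then $M$ is taken large. Implicit constants do not depend on these five.

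\smallskip
\emph{Step 1: Averages.} Let $n_1=\lfloor\log_2M\rfloor$. For $0\leq n\leq n_1$ and $y=2^{-n}$, define
\[
W_n=\tanh(2\pi My)\,\Pk_y,\qquad\Av_n[v]=\frac1{2M}\sum_kW_n(x_k)v_k,\qquad\overline H_n=\Av_n[H].
\]
The Fourier series of $\Pk_y$ shows that $\Av_n[1]=1$. For real $v\geq0$, put $\phi_v=\epsilon_1v+\epsilon_22^{\gamma v}$. Proposition \ref{weights} and the size of $\Pk_y$ give
\begin{gather}
\label{mom}
\Av_n\big[(H'-\Av_n[H'])^4\big]\lesssim1,\qquad\Av_n[|H''|]\lesssim2^{\gamma n},\qquad\overline H_n\asymp\phi_n\quad(n\geq n_0),\\
\label{point}
H_k\geq c\,\phi_v-C\epsilon_1\quad\text{if }|x_k|\leq2^{-v},\qquad\Av_n\big[1_{\{|x_k|>2^{-v}\}}\big]\lesssim2^{v-n}\qquad(0\leq v\leq n).
\end{gather}
The first two bounds in \eqref{mom} hold for all $0\leq n\leq n_1$.

\smallskip
\emph{Step 2: The good event.} Let $p=P_M(\mu_0+\eta-\mu)$, which is the same for all solutions $\mu$. With $y=2^{-n}$, set
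\[
\alpha_n=\frac{p(iy)+p(-iy)}{2\cosh2\pi My},\qquad\beta_n=\frac{p(iy)-p(-iy)}{2i\sinh2\pi My},\qquad\psi_n=W_n\cos_M+\Qk_y\sin_M.
\]
We work on the event that, for all $0\leq n\leq n_1$,
\begin{equation}
\label{event}
|\Im\alpha_n|+|\beta_n|\leq\iota,\qquad\int W_n|\xi|^2\,dx\leq\iota,\qquad\Big|\int\psi_n\xi\,dx\Big|\leq1.
\end{equation}
By Proposition \ref{dual}, the map $\xi\mapsto p$ is $1$-Lipschitz in $L^2$. Since $\mu_0$ is real and even, this map commutes with complex conjugation and with reflection. Both operations preserve the law of $\xi$, so the expectation of $p$ is real and even. Hence $\Im\alpha_n$ and $\beta_n$ have mean zero. So does $\int\psi_n\xi$, while $(\int W_n|\xi|^2)^{1/2}$ has mean $O(\sigma\sqrt M)$.

Each of these four quantities is an $O(2^{n/2})$-Lipschitz function of $\xi\in L^2$. For the first two, use $\sum_{|k|\leq M}e^{-4\pi(M-|k|)y}\lesssim2^n$. For the others, use $\|\psi_n\|_{L^2}^2+\|W_n\|_{L^\infty}\lesssim2^n$. We may assume that $\sigma^2M$ is small in terms of $\iota$, since the asserted probability bound is otherwise vacuous. By Gaussian concentration, \eqref{event} fails with probability at most
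\[
C\sum_{n\leq n_1}\exp(-c\iota^22^{-n}/\sigma^2)\lesssim\exp\big(-c\iota^2/(\sigma^2M)\big).
\]
If $\sigma=0$, then \eqref{event} always holds.

\smallskip
\emph{Step 3: Two inequalities at each scale.} For a solution $\mu$, define
\[
m_n=\int W_n\,d|\mu|,\qquad h_n=\Re\int W_n\cos_M\,d\mu,\qquad T_n=\int W_n|{\sin_M}|\,d|\mu|.
\]
Our aim is to bound $T_{n_1}$. Since $\sin^2\leq2(1-|\cos|)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{T}
T_n^2\leq2m_n(m_n-|h_n|).
\end{equation}
By the definition of $p$, every $f\in\Tr_M$ satisfies
\begin{equation}
\label{opt}
\int\overline f\,d\mu+\int\overline fp\,dx=\int\overline f\,d\mu_0+\int\overline f\xi\,dx.
\end{equation}
We use two test functions. Note that the mean of a polynomial over the grid $\{x_k\}$ is the sum of its Fourier coefficients at multiples of $2M$.

The first is $\psi_n$. Its poles at $\pm iy$ cancel, so $\psi_n\in\Tr_M$, and $\widehat\psi_n(\pm M)=1/2$. Taking the mean of $\psi_np$ over the grid gives
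\[
\int\psi_np\,dx=\Av_n[(-1)^kp(x_k)]-\int p\cos_M\,dx,
\]
which has modulus at most $2$. By \eqref{comb}, $\int\psi_n\,d\mu_0=\overline H_n$. For $n\geq1$, we also have $|\Qk_y|\lesssim\sum_{l<n}W_l$. Thus \eqref{opt} yields
\begin{equation}
\label{lin}
|h_n-\overline H_n|\leq3+C\sum_{l<n}T_l,\qquad1\leq n\leq n_1.
\end{equation}

The second is $f=W_n(p-\ell)$, where $\ell=\alpha_n\cos_M+\beta_n\sin_M$. Since $\ell=p$ at $\pm iy$, we have $f\in\Tr_{M-1}$. In particular, $f$ is orthogonal to $\cos_M$ and $\sin_M$. Put
\[
U_k=(-1)^k\Re p(x_k)\in[-1,1],\qquad b_n=\Re\alpha_n.
\]
The polynomials $f\cos_M$ and $\overline f(p-\ell)$ have degree less than $2M$, so their integrals equal their grid means. This gives $\Av_n[U]=b_n$ and
\[
V:=\int\overline fp\,dx=\int W_n|p-\ell|^2\,dx\geq\Av_n[(U-b_n)^2].
\]
Since $p$ is a certificate and $|\ell-b_n\cos_M|\leq\iota$, we have $\Re\int\overline f\,d\mu\geq m_n-b_nh_n-\iota m_n$. By \eqref{comb}, $\Re\int\overline f\,d\mu_0=\Av_n[H(U-b_n)]$. By \eqref{event}, $|\int\overline f\xi|\leq\sqrt{\iota V}\leq(V+\iota)/2$. Thus \eqref{opt} yields
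\begin{equation}
\label{quad}
m_n-b_nh_n+\tfrac12\Av_n[(U-b_n)^2]\leq\Av_n[H(U-b_n)]+\iota(m_n+1).
\end{equation}

\smallskip
\emph{Step 4: Coarse scales.} We claim that
\begin{equation}
\label{coarse}
T_n\lesssim\epsilon_1^{4/3},\qquad0\leq n<n_0.
\end{equation}
We may assume $m_n>0$. Comparing $\mu$ with $\mu_0$ in \eqref{SRt} gives $\|\mu\|\leq\|\mu_0\|+\frac12\|\xi\|_{L^2}^2\lesssim1$, so $m_n\lesssim2^{n_0}$. By the choice of $\epsilon_2$ and $\iota$, the right side of \eqref{quad} is therefore at most $\epsilon_1X+\epsilon_1^32^{-n_0}$, where $X=\Av_n[H'(U-b_n)]$.

The quantity $X$ is a covariance, so it equals $\Av_n[(H'-\Av_n[H'])(U-u)]$ for every constant $u$. Take $u=b_n$ and use Cauchy--Schwarz. Then take $u=\pm1$ with $ub_n=|b_n|$ and use H\"older's inequality with \eqref{mom}. We obtain
\[
X\lesssim\Av_n[(U-b_n)^2]^{1/2}\qquad\text{and}\qquad X\lesssim(1-|b_n|)^{3/4}.
\]
Let $\mathcal E=m_n-b_nh_n$, which is at least $m_n-|h_n|$ and at least $(1-|b_n|)m_n$. Inserting the two bounds into \eqref{quad} gives
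\[
\mathcal E\lesssim\epsilon_1^2\qquad\text{and}\qquad\mathcal E\leq C\epsilon_1(\mathcal E/m_n)^{3/4}+\epsilon_1^32^{-n_0}.
\]
If $\mathcal E\leq2\epsilon_1^32^{-n_0}$, then $m_n\mathcal E\lesssim\epsilon_1^3$. Otherwise $m_n^3\mathcal E\lesssim\epsilon_1^4$, and so $(m_n\mathcal E)^3\lesssim\epsilon_1^8$. In both cases, \eqref{coarse} follows from \eqref{T}.

\smallskip
\emph{Step 5: Fine scales.} Let $\kappa=(1+1/\gamma)/2$, and note that $\kappa>1$. We prove by induction that, for $n_0\leq n\leq n_1$,
\begin{gather}
\label{ind1}
|h_n-\overline H_n|\leq\rho\overline H_n,\\
\label{ind2}
T_n\lesssim\epsilon_1n2^{-n/4}+\rho^\kappa\epsilon_22^{\gamma n}+\sqrt\iota\,\phi_n.
\end{gather}

Suppose \eqref{ind2} holds for the indices $n_0\leq l<n$. Note that $\sum_{l<n}\phi_l\lesssim2^{\gamma n}\leq\phi_n/\epsilon_2$. Then \eqref{lin}, \eqref{coarse} and \eqref{mom} give
\[
|h_n-\overline H_n|\lesssim\Big(\frac1{\epsilon_1n_0}+\epsilon_1^{1/3}+\rho^\kappa+\frac{\sqrt\iota}{\epsilon_2}\Big)\overline H_n.
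\]
Because $\kappa>1$, the constants can be chosen in the stated order so that this implies \eqref{ind1}.

Now suppose \eqref{ind1} holds. We have $\Av_n[H(U-b_n)]=\Av_n[(\overline H_n-H)(1-U)]$ and $1-b_n=\Av_n[1-U]$. So \eqref{quad} gives
\begin{align*}
m_n-h_n&\leq\Av_n\big[(\overline H_n-h_n-H)(1-U)\big]+\iota(m_n+1)\\
&\leq2\Av_n\big[(\rho\overline H_n-H)_+\big]+\iota(m_n+1).
\end{align*}
We may assume $\rho n_0\geq1$ and $\epsilon_1n_0\geq1$. Since $H\geq-C\epsilon_1$ by \eqref{point}, we have $(\rho\overline H_n-H)_+\lesssim\rho\phi_n$. It follows that $m_n\lesssim\phi_n$ and, by \eqref{T},
\[
T_n^2\lesssim\phi_n^2(\rho\,\pi_n+\iota),\qquad\pi_n=\Av_n\big[1_{\{H_k<\rho\overline H_n\}}\big].
\]
By \eqref{point}, there is a constant $C_1$ such that $\pi_n\lesssim2^{v-n}$ whenever $0\leq v\leq n$ and $\phi_v\geq C_1\rho\phi_n$. There are two cases.
\begin{enumerate}[(i)]
\item If $\epsilon_1n\geq\epsilon_22^{\gamma n}$, take $v=n/2$. Then $\pi_n\lesssim2^{-n/2}$ and $\phi_n\leq2\epsilon_1n$.
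\item Otherwise, define $v$ by $2^{\gamma(v-n)}=2C_1\rho$. This lies in $[0,n]$ because $\rho$ is small and $n_0$ is large. Then $\pi_n\lesssim\rho^{1/\gamma}$ and $\phi_n\leq2\epsilon_22^{\gamma n}$.
\end{enumerate}
In both cases we get \eqref{ind2}, with a constant that does not depend on $n$. This closes the induction.

\smallskip
\emph{Step 6: Conclusion.} We have $W_{n_1}\asymp\Theta$. For large $M$, \eqref{ind2} gives
\[
\int\Theta\,|{\sin_M}|\,d|\mu|\lesssim\rho\,\epsilon_2M^\gamma.
\]
The first weight of $\mu_0$ is $\gtrsim\epsilon_2M^{\gamma-1}$. Since $\rho$ is small, Proposition \ref{test} proves \eqref{low}.

On the arc $|x-s_1|\leq\theta/(4M)$, we have $\Theta|{\sin_M}|\gtrsim M$. So this arc has $|\mu|$-measure $O(\rho\,\epsilon_2M^{\gamma-1})$, whereas $|\mu_0(\{s_1\})|\gtrsim\epsilon_2M^{\gamma-1}$. This proves the last assertion with $s=s_1$. \qed

\subsection{Proof of Theorem \ref{thm3}}

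We use the following observation. If $\mu^*$ solves \eqref{SRt} and its residual has $L^2$ norm $\delta$, then every solution of \eqref{SRd} also solves \eqref{SRt}, because neither its norm nor its residual is larger than that of $\mu^*$. The case $\epsilon=\delta=0$ is trivial, and we exclude it.

Suppose first that the parameter is at least $\epsilon/4$, and take $\eta=0$. For Problem \eqref{SRt}, the claim is Theorem \ref{thm2}(b) with $\sigma=0$. For Problem \eqref{SRd}, let $\delta_1=\|p\|_{L^2}\leq1$ be the norm of the residual in that theorem when $\tau=1$. Since $P_M\mu_1\neq0$, Proposition \ref{dual} shows that $\delta_1>0$. Take $\tau=\delta/\delta_1\geq\delta$ and $\mu_0=\tau\mu_1$. The residual then has norm $\delta$, and the observation and \eqref{low} prove the claim.

Suppose next that the parameter is less than $\epsilon/4$. For Problem \eqref{SRd}, put $\tau=\sqrt2\,\delta$. Define
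\[
\mu_0=\frac\epsilon4\,\mu[a''],\qquad\eta=\Big(\frac\epsilon2+\tau\Big)\cos_M,\qquad
\mu^*=\frac\epsilon{8M}\sum_k(-1)^k(1+H_k'')\,\delta_{x_k}.
\]
Then $\|\eta\|_{L^\infty}\leq\epsilon$. By \eqref{comb}, $P_M\mu^*=P_M\mu_0+\frac\epsilon2\cos_M$, so the residual of $\mu^*$ is $\tau\cos_M$. Since $1+H_k''>0$, the polynomial $\cos_M$ is a certificate for $\mu^*$.

If $\tau>0$, Proposition \ref{dual} and the observation show that $\cos_M$ is a certificate for every solution $\mu$ of the problem in question. If $\delta=0$, the same follows from $\|\mu\|\leq\|\mu^*\|=\int\cos_M\,d\mu$. Hence every solution is supported on the grid, where $\sin_M$ vanishes. Proposition \ref{test} gives
\[
M^{1/q}\|F_N*(\mu-\mu_0)\|_{L^q}\gtrsim\epsilon Ma_1''\gtrsim\epsilon M^\gamma,
\]
which completes the proof. \qed

\end{document}
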